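# When Exhaustive Strategy-Proof Participatory Budgeting Is Dictatorial

Claude

*Autonomous unpublished manuscript*

## Abstract

In indivisible participatory budgeting (PB), voters approve projects, and a voter's utility is commonly taken to be the money spent on the projects she approves. We ask which deterministic PB algorithms are exhaustive and strategy-proof when any set of projects may be approved. The answer has two parts: (1) worst-case costs and (2) typical costs. In the first part, we prove a dichotomy. If, of any two costs, the smaller divides the larger, there is an anonymous, unanimous, exhaustive and strategy-proof polynomial-time algorithm. Any two costs that violate this condition yield a budgeting problem on which every unanimous, exhaustive and strategy-proof algorithm is a dictatorship. In the second part, costs are drawn independently from a density bounded above and away from zero on a closed interval of positive numbers, and the budget is a fixed fraction of the expected total cost. With probability tending to one as the number of projects grows, no unanimous, exhaustive and strategy-proof algorithm is anonymous. Moreover, each such algorithm that is Pareto efficient gives one fixed voter her optimal utility at every profile, up to an arbitrarily small fraction of the budget. Its approximation ratio for the maxmin objective is zero.

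## 1 Introduction

Participatory budgeting (PB) lets a community vote on which projects to fund from a limited budget. In indivisible PB with approval votes, each project is funded fully or not at all, and each voter submits a set of projects. A standard measure of her utility is the total cost of her funded projects [Talmon and Faliszewski, 2019; Goel et al., 2019]. We use this measure throughout.

Fairness guarantees computed from the votes mean little if voters gain by misreporting. Sreedurga, Bhardwaj and Narahari [2022], who study the egalitarian Maxmin Participatory Budgeting (MPB) objective, therefore consider the family of *exhaustive strategy-proof* algorithms. These never reward a misreport and never leave enough money for an unfunded project. They show that no member of the family approximates MPB better than $2/3$. This leaves a more basic question: which algorithms belong to the family?

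For equal costs, it contains the algorithm that funds the most approved projects. For unequal costs, consider a town with \$4M, three playgrounds costing \$2M each, and a library costing \$3M. A resident who approves two playgrounds and the library prefers the playgrounds, so she may want to hide her support for the library. We show that the only exhaustive algorithms for this town that respect unanimous votes and remove all such incentives are dictatorships. This does not follow from the theorem of Gibbard [1973] and Satterthwaite [1975], since approval votes induce only a few of the possible rankings of outcomes.

**Contributions and Outline.** Much of the work on incentives in indivisible PB concerns particular rules. The greedy rule is strategy-proof up to one project, whereas welfare-maximizing rules fail even this [Goel et al., 2019; Rey et al., 2021; Rey et al., 2023]. The closest general impossibility results already hold for unit costs, and so need a further demanding axiom: proportionality [Peters, 2018] or strong group-strategy-proofness [Caragiannis et al., 2024]. Barberà et al. [2005] characterize strategy-proof selection of sets under constraints, but on the much larger domain of all additive preferences. To our knowledge, no dictatorship theorem was known for approval-based PB under ordinary strategy-proofness.

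Section 3 determines exactly which sets of permitted costs always allow an anonymous, unanimous, exhaustive and strategy-proof algorithm. They are the sets that form a chain under divisibility (Theorem 2). Every other set yields a problem on which the last three axioms force a dictator (Theorem 1).

Section 4 shows that the obstruction is present in large, typical problems. A condition on the cheapest projects already rules out anonymity (Theorem 3). For continuously distributed costs as in the abstract, this condition holds with high probability, and adding Pareto efficiency forces a voter who is a dictator up to an arbitrarily small fraction of the budget (Theorem 4).

All results concern deterministic algorithms, and votes need not fit within the budget. The negative results hold for any number $n\ge2$ of voters and make no assumption on running time.

## 2 Notations

A *budgeting problem* consists of projects $P=\{p_1,\dots,p_m\}$, positive real costs $c(p)$, and a budget $b$. We write $c(S)=\sum_{p\in S}c(p)$. A set $S$ is *feasible* if $c(S)\le b$, and *maximal* if it is feasible and no proper superset is feasible.

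The voters are $N=\{1,\dots,n\}$, with $n\ge2$. Voter $i$ has a vote $A_i\subseteq P$ and gets utility $c(A_i\cap S)$ from $S$. Let $\mathrm{opt}(A_i)$ be her largest utility from a feasible set. The MPB objective is $\min_i c(A_i\cap S)$.

An *algorithm* $f$ for a given problem maps each profile $\mathcal A=(A_1,\dots,A_n)$ to a feasible set. It is

- *strategy-proof* if no voter can raise her utility by changing her vote;
- *exhaustive* if its outcome is always maximal;
- *unanimous* if $f(S,\dots,S)=S$ for every maximal $S$;
- *anonymous* if permuting the voters never changes the outcome;
- *Pareto efficient* if no feasible set is better than the outcome for some voter and at least as good for all.

**Definition 1 (Admissibility).** An algorithm is *admissible* if it is strategy-proof, exhaustive and unanimous.

**Definition 2 (Dictator).** Voter $i$ is a *$\rho$-dictator* if $c(A_i\cap f(\mathcal A))\ge \mathrm{opt}(A_i)-\rho$ at every profile. A *dictator* is a $0$-dictator.

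A vote has *top* $S$ if $S$ is its unique best maximal set. Every maximal set, viewed as a vote, is its own top.

## 3 Strategy-Proof PB: A Dichotomy

We first collect three tools. We then prove the dictatorship theorem and give an algorithm for the remaining costs.

### 3.1 Tools

**Lemma 1.** *Let $f$ be exhaustive and strategy-proof.*

*(a) If the outcome is $U$, it remains $U$ when any voters change their votes to $U$.*

*(b) If the voters are partitioned into groups and each group casts a common vote, the resulting algorithm is strategy-proof for the groups.*

*Proof.* (a) Change the votes one at a time. A voter with vote $U$ can obtain $U$ by casting her old vote. So the new outcome contains $U$, and equals $U$ by maximality.

(b) Move the members of a group from a false vote to their common true vote, one at a time. No step lowers their common utility. ∎

For an exhaustive strategy-proof two-voter algorithm $g$, we use the *option sets* of Barberà and Peleg [1990]:
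$$O_1(B)=\{g(A,B):A\subseteq P\},\qquad O_2(A)=\{g(A,B):B\subseteq P\}.$$
The outcome $g(A,B)$ is best for $A$ in $O_1(B)$ and best for $B$ in $O_2(A)$. We use two consequences freely.

- For maximal $S$, we have $S\in O_1(B)$ if and only if $g(S,B)=S$.
- If $g(T,T)=T$ and $B$ has top $T$, then $g(T,B)=T$, so $T\in O_1(B)$.

These facts, and the next lemma, also hold with the voters exchanged.

**Lemma 2.** *Suppose $g(S,S)=S$ and $g(T,T)=T$, and the vote $S\cup T$ ranks $S$ strictly first and $T$ strictly second among maximal sets.*

*(a) Either $S\in O_1(B)$ for every vote $B$ with top $T$, or for no such $B$.*

*(b) If $T\in O_1(B)$ and $B$ strictly prefers $S$ to $T$, then $S\in O_1(B)$.*

*Proof.* In both parts $T\in O_1(B)$. Hence $g(S\cup T,B)$ is $S$ if $S\in O_1(B)$, and is $T$ otherwise. In (a), this outcome is $T$ exactly when $T\in O_2(S\cup T)$, a condition that does not involve $B$. In (b), it is not $T$, since $S\in O_2(S\cup T)$. ∎

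In each application $T$ will be fixed. We call $S$ *strong for voter 1* if the first alternative in (a) holds, and define *strong for voter 2* symmetrically.

**Definition 3 (Rigid Family).** A family $\mathcal F$ of at least three maximal sets is *rigid* if the following holds for every exhaustive strategy-proof two-voter algorithm $g$ with $g(S,S)=S$ for all $S\in\mathcal F$: either $g(S,S')=S$ for all $S,S'\in\mathcal F$, or $g(S,S')=S'$ for all $S,S'\in\mathcal F$.

The next lemma adapts the usual reduction to two voters (see Aswal et al. [2003]).

**Lemma 3.** *Let $\mathcal F$ be rigid and $f$ admissible. There is exactly one voter $i$ such that, for all $S,S'\in\mathcal F$, the outcome is $S$ when $i$ votes $S$ and everyone else votes $S'$. In particular, $f$ is not anonymous.*

*Proof.* Say that $M\subseteq N$ *wins* if, for all $S,S'\in\mathcal F$, the outcome is $S$ when $M$ votes $S$ and $N\setminus M$ votes $S'$. By Lemma 1(b) and rigidity, exactly one of $M$ and $N\setminus M$ wins. By unanimity, $N$ wins.

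Let $M$ be a minimal winning set, and suppose it splits into nonempty sets $M_1,M_2$. Put $M_3=N\setminus M$, which may be empty. None of the three groups wins, so the union of any two does.

Fix the vote of one group at a member of $\mathcal F$. The resulting algorithm for the other two groups is unanimous on $\mathcal F$. By rigidity, it returns one of their votes whenever both lie in $\mathcal F$. Thus, when the groups cast distinct votes $S_1,S_2,S_3\in\mathcal F$, the outcome lies in
$$\{S_1,S_2\}\cap\{S_1,S_3\}\cap\{S_2,S_3\}=\emptyset .$$
This is impossible, so $M=\{i\}$ for some $i$.

Finally, let $j\ne i$ and $S\neq S'$. By Lemma 1(a), the outcome remains $S$ when $j$ alone votes $S'$ and everyone else votes $S$. So $\{j\}$ does not win. ∎

### 3.2 A Dictatorship Theorem

**Theorem 1.** *Let $s<\ell$ be costs such that $\ell/s$ is not an integer, and let $d=\lceil\ell/s\rceil$. Consider $d+1$ projects of cost $s$, one project of cost $\ell$, and budget $ds$. Every admissible algorithm for this problem has a dictator.*

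*Proof.* Let $Q$ be the set of projects of cost $s$, and let $z$ be the other project. We have $d\ge2$ and $(d-1)s<\ell<ds$. The maximal sets are $T=\{z\}$ and $S_e=Q\setminus\{e\}$ for $e\in Q$.

The vote $S_e\cup T$ values $S_e$ at $ds$, $T$ at $\ell$, and every other maximal set at $(d-1)s$. So Lemma 2 applies to $S_e$ and $T$. The vote $B_e=\{z,e\}$ has top $T$.

We show that the family of all maximal sets is rigid. Let $g$ be an admissible two-voter algorithm. If $S_e$ is strong for voter 1, then two things hold.

1. *$O_2(S_e)=\{S_e\}$.* Indeed, $g(S_e,B_e)=S_e$ is worthless to voter 2, while every other maximal set meets $B_e$.
2. *For $a\in Q\setminus\{e\}$, the set $V=g(S_a,B_e)$ is strong for voter 1 and differs from $S_e$.* Voter 2 can obtain $S_a$, which contains $e$, so $V\ne S_e$. Voter 1 can obtain $S_e$, which meets $S_a$, so $V\ne T$. Since $V\in O_1(B_e)$, it is strong.

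By item 2, a voter with one strong set has at least two. If both voters had strong sets, we could choose distinct $S$ and $S'$, strong for voters 1 and 2 respectively. By item 1, $g(S,S')$ would equal both. So we may assume that voter 2 has no strong set.

Then $O_2(T)=\{T\}$, that is, $g(T,B)=T$ for every $B$. Each vote $S_a$ strictly prefers each $S_e$ to $T$, so Lemma 2(b) gives
$$g(S_e,S_a)=S_e\qquad\text{for all }e,a\in Q. \tag{1}$$
If voter 1 had no strong set either, the symmetric argument would contradict (1). So some $S_e$ is strong for her.

For $a\ne e$, the strong set $V$ of item 2 lies in $O_2(S_a)$. Hence $V=g(S_a,V)=S_a$ by (1). Thus every $S_a$ is strong, and $g(S_a,T)=S_a$. This proves rigidity.

Now let $f$ be admissible for $n$ voters, and take $i$ from Lemma 3. Suppose $i$ votes for a maximal set $S$ and the outcome is $U$. By Lemma 1(a), the outcome is still $U$ when all other voters vote $U$. Hence $U=S$. Voter $i$ can therefore always obtain any maximal set, and strategy-proofness makes her a dictator. ∎

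Neither unanimity nor exhaustiveness can be dropped. A constant algorithm with a maximal outcome is exhaustive and strategy-proof. The algorithm that funds a costliest feasible subset of $\bigcap_iA_i$ is unanimous, and is anonymous under fixed tie-breaking. It is also strategy-proof: whatever a voter reports, the funded projects she truly approves form a feasible subset of the true intersection.

### 3.3 An Algorithm for Divisible Costs

A set of costs is a *divisibility chain* if, of any two, the larger is an integer multiple of the smaller. This condition is known to make greedy packing optimal [Coffman et al., 1987]. It also makes a suitable greedy algorithm strategy-proof.

**Definition 4 (Costliest-First).** Call a project *supported* if some voter approves it. In Phase 1, scan the supported projects by decreasing cost, breaking ties by decreasing number of approvals and then by index. In Phase 2, scan the unsupported projects by index. In both phases, fund each project that fits in the remaining budget.

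For equal costs, this algorithm funds the most approved projects.

**Theorem 2.** *If the costs form a divisibility chain, Costliest-First is anonymous and admissible. It runs in polynomial time.*

*Proof.* Only strategy-proofness needs an argument. Group the projects into classes with costs $q_1>\dots>q_t$. Fix a voter with true vote $A$, and compare the truthful run with a run in which she lies.

After class $j$ of Phase 1, let $r_j,r'_j$ be the remaining budgets in the truthful and lying runs, and let $v_j,v'_j$ be her true utilities so far. The difference $\Delta_j=r'_j-r_j$ is a multiple of $q_j$. Writing $x^+=\max(x,0)$, we prove by induction that
$$v'_j+\Delta_j^+\le v_j. \tag{2}$$
This is trivial for $j=0$. In class $j$, suppose the truthful run funds $x$ projects in $A$ and $y$ outside $A$. Let $x',y'$ be the numbers for the lying run. Then
$$q_j(x'-x)+\Delta_j=\Delta_{j-1}+q_j(y-y').$$
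The induction step is immediate if $\Delta_j\le0$ and $x'\le x$. Otherwise, by this identity, it suffices to show that $\Delta_j\ge0$ and $y'\ge y$.

**Case 1: $\Delta_j>0$.** Then $r'_j\ge q_j$, so the lying run funds all its supported projects of class $j$. The $y$ projects are approved by other voters and are thus among them. Hence $y'\ge y$.

**Case 2: $x'>x$.** Some $p\in A$ of class $j$ is funded in the lying run and skipped in the truthful run. So $r_j<q_j$, which gives $\Delta_j\ge0$. Each of the $y$ projects precedes $p$ in the truthful run. The lie cannot lower their approval counts or raise that of $p$. They therefore precede $p$ in the lying run too, and are funded. Hence $y'\ge y$.

This proves (2). If the truthful run funds all of $A$, the voter cannot gain. Otherwise, let $j$ be the last class in which it skips a project of $A$. She cannot gain in later classes.

In the lying run, Phase 2 spends on classes $1,\dots,j$ a multiple of $q_j$ that is at most $r'_j=r_j+\Delta_j$. Since $r_j<q_j$, this amount is at most $\Delta_j$. Her total utility from these classes is thus at most $v'_j+\Delta_j\le v_j$. ∎

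Theorems 1 and 2 give the dichotomy.

**Corollary 1.** *Let $C$ be a set of permitted costs. Every budgeting problem with costs in $C$ has an anonymous admissible algorithm if and only if $C$ is a divisibility chain. If $C$ is not a chain, then on some such problem every admissible algorithm has a dictator.*

For integer costs and budget, Sreedurga et al. [2022] define the *scalable limit* as the largest cost divided by the greatest common divisor of the costs and the budget. Theorem 2 covers every problem with scalable limit at most $2$. The town of Section 1 has scalable limit $3$ and falls under Theorem 1.

## 4 Strategy-Proof PB: Typical Costs

The problem in Theorem 1 is small and has repeated costs. In a large problem, an algorithm has many other outcomes with which to arrange a compromise. We show that they typically do not help.

### 4.1 A Local Obstruction

Order the projects so that their costs $c_j=c(p_j)$ are nondecreasing. We look for a set $W$ that leaves room for two very cheap projects or for one project $z$.

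**Definition 5 (Pocket).** Let $W\subseteq P$ and $z\in P$. Put $h=b-c(W)$ and $\sigma=h-c_1-c_2$. We call $(W,z)$ a *pocket* if

- (P1) $c_1<c_2$ and $c(z)<c_1+c_2$;
- (P2) $c_1+c_3\le h<c_1+c(z)$;
- (P3) every $w\in W$ has $c(w)>h-c_1$ and $c(w)\notin[c(z)-\sigma,\,h]$.

Given a pocket, call a project *small* if it costs at most $h-c_1$. A *pair* is a set of two small projects with total cost at most $h$.

The projects $p_1,p_2,p_3$ are small, and $p_1$ forms a pair with every other small project. The project $z$ costs more than every small project and less than every pair. Neither $z$ nor any small project lies in $W$.

No three projects fit in $h$, since $c_1+c_2+c_3>c_1+c(z)>h$. So a maximal set containing $W$ consists of $W$ and either a pair or a single non-small project. Let
$$\mathcal F(W,z)=\{W\cup\{z\}\}\cup\{W\cup X: X\text{ is a pair}\}.$$
This is a family of at least three maximal sets.

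**Theorem 3.** *If $(W,z)$ is a pocket, then $\mathcal F(W,z)$ is rigid. Hence a problem with a pocket has no anonymous admissible algorithm.*

*Proof.* Let $g$ be as in Definition 3. Every vote used in this proof contains $W$. We abbreviate the vote or outcome $W\cup X$ to $X$, and subtract $c(W)$ from all utilities.

For a maximal set $U$, let $R=W\setminus U$. If $R\ne\emptyset$, then $R$ costs more than any small project. Moreover $c(R)\notin[c(z)-\sigma,h]$, by (P3) and because two projects of $W$ cost more than $2(h-c_1)\ge h$. This implies:

> $(*)$ If $R\neq\emptyset$ and $U$ contains a pair $X$ together with either $z$ or a pair disjoint from $X$, then $c(R)>h$.

Indeed, feasibility of $U$ gives $c(R)\ge c(X)+c(z)-h\ge c(z)-\sigma$.

**Part 1: Preferences.** For small $e$, the vote $\{z,e\}$ has top $\{z\}$. Any other maximal set containing $W$ is worth at most $c(e)$. A set with $R\ne\emptyset$ is worth at most $c(z)+c(e)-c(R)<c(z)$.

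For a pair $X$, the vote $X\cup\{z\}$ ranks $X$ strictly first and $\{z\}$ strictly second. This is clear among sets containing $W$, so let $R\neq\emptyset$. If $U$ contains $X$ and $z$, it is worth $c(X)+c(z)-c(R)<c(z)$ by $(*)$. Otherwise it is worth at most $c(z)+c(e)-c(R)<c(z)$, where $e$ is the costlier member of $X$.

Lemma 2 therefore applies to every pair, with $T=\{z\}$.

**Part 2: The set $W$ stays funded.** Let $X$ be a pair, and let $Y$ be either a pair or $\{z,e\}$ with $e\in X$. We claim that $U=g(X,Y)$ contains $W$.

Suppose $R\ne\emptyset$. Voter 1 can obtain the top of $Y$, so her utility is nonnegative. This forces $X\subseteq U$ and $c(R)\le c(X)\le h$. Voter 2 can obtain $X$, so $c(U\cap(Y\setminus X))\ge c(R)$. Hence $U\cap(Y\setminus X)$ is neither empty nor a single small project. It is $\{z\}$ or a pair, and $(*)$ gives $c(R)>h$, a contradiction.

**Part 3: Strong pairs.** We prove two facts for voter 1. They hold symmetrically for voter 2.

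1. *If $X$ is strong and $Y$ is a pair, then $g(X,Y)$ is $X$ or contains no small project. If $X\cap Y\ne\emptyset$, it is $X$.*

   Suppose $g(X,Y)$ contains a small $e\notin X$. The outcome at $(X,\{z,e\})$ is $X$, which gives voter 2 utility $0$. By Part 2, she would gain by voting $Y$, which is impossible. If $X\cap Y\neq\emptyset$, voter 1 can obtain positive utility by voting $Y$, so the outcome contains a small project.

2. *For a pair $X=\{a,e\}$, the outcome $V=g(X,\{z,e\})$ is $\{z\}$ or a strong pair containing $e$. If $a$ lies in some strong pair, the latter holds. If in addition $c(e)<c(a)$, then $V=X$.*

   By Part 2, $V$ contains $W$. Voter 2 can obtain $X$, so $V$ contains $z$ or $e$. In the second case it is a pair in $O_1(\{z,e\})$, and hence strong. Any strong pair containing $a$ lies in this option set, in which case voter 1 gets at least $c(a)$. Both remaining assertions follow.

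Suppose voter 1 has a strong pair, and let $a\ne p_1$ belong to it. Since $c_1<c_2$, item 2 with $e=p_1$ shows that $\{a,p_1\}$ is strong. Item 2 with $a=p_1$ then shows that every small project lies in a strong pair. Applying it again with $e=p_1$, we find that every pair containing $p_1$ is strong.

If both voters had strong pairs, item 1 would make $g(\{p_1,p_2\},\{p_1,p_3\})$ equal to both votes. So we may assume that voter 2 has none.

**Part 4: Voter 1 always prevails.** For a pair $Y$ and $e\in Y$, item 2 for voter 2 gives $g(\{z,e\},Y)=\{z\}$. Hence $g(\{z\},Y)=\{z\}$. By Lemma 2(b),
$$g(X,Y)=X\qquad\text{for all intersecting pairs }X,Y. \tag{3}$$
If voter 1 had no strong pair, the symmetric argument would contradict (3). So every small project lies in a pair that is strong for her.

For any pair $X=\{a,e\}$, the set $V$ of item 2 is now a strong pair that meets $X$ and lies in $O_2(X)$. By (3), $V=g(X,V)=X$. Thus every pair $X$ is strong, and $g(X,\{z\})=X$.

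Finally, let $X$ and $Y$ be disjoint pairs. A cheapest member of each costs at most $h/2$, so these two members form a pair. By (3), that pair lies in $O_1(Y)$. Voter 1 therefore has positive utility at $(X,Y)$, and item 1 gives $g(X,Y)=X$.

This proves rigidity. Lemma 3 gives the second assertion. ∎

### 4.2 Near-Dictatorship for Random Costs

Fix $0<\alpha<\beta$ and a probability density on $[\alpha,\beta]$ that is bounded above and bounded away from zero. Let $\mu$ be its mean, and fix $\gamma\in(0,\mu)$. A *random problem* has $m$ independent costs drawn from this density, and budget $b=\gamma m$. "With high probability" means with probability tending to $1$ as $m\to\infty$. Algorithms may depend arbitrarily on the realized costs.

**Theorem 4.** *Fix $\eta>0$. With high probability, a random problem has the following properties simultaneously for all $n\ge2$.*

*(a) No admissible algorithm is anonymous.*

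*(b) Every exhaustive, strategy-proof and Pareto efficient algorithm has an $\eta b$-dictator.*

We use the following result of Lueker [1998]. Take $k$ independent copies of a bounded positive random variable with mean $\nu$, whose density is bounded away from zero on some interval. Fix $\xi>0$. Then the largest distance from a point of $[\xi k,(\nu-\xi)k]$ to the nearest subset sum has expectation exponentially small in $k$.

*Proof.* **Part 1: Properties of the costs.** Put $\lambda=\min(\beta,2\alpha)$, and fix a small $\varepsilon$ with $0<11\varepsilon<\lambda-\alpha$. Define three sets of projects by their costs:
$$\begin{aligned}
K&:\ (\alpha+\varepsilon,\ \alpha+2\varepsilon],\\
K'&:\ (\alpha+4\varepsilon,\ \alpha+5\varepsilon],\\
H&:\ [\alpha,\ \alpha+5\varepsilon]\cup[\lambda-6\varepsilon,\ 2\alpha+4\varepsilon].
\end{aligned}$$
So $K$ and $K'$ are disjoint subsets of $H$. Let $\theta=c(H)$, $r=\lceil5\beta/\alpha\rceil$ and $\tau=m^{-r-1}$. For small enough $\varepsilon$, the following hold with high probability.

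- (R1) $c(K)$ and $c(K')$ are $\Theta(m)$. Also $2\theta\le\eta b$, $5\theta\le b$ and $b+6\theta\le c(P)$.
- (R2) $c_1<c_2$ and $c_3\le\alpha+\varepsilon$, and some project $z$ has cost in $[\lambda-2\varepsilon,\lambda-\varepsilon]$.
- (R3) Distinct sets that differ in at most $r$ projects differ in cost by at least $\tau$.
- (R4) For $J\in\{K,K'\}$, every open interval of length $\tau$ inside $[c(J)/3,\,2c(J)/3]$ contains the cost of a subset of $J$.

The range defining $H$ meets $[\alpha,\beta]$ in length at most $15\varepsilon$, so the law of large numbers gives (R1). Property (R2) holds because the distribution is continuous with positive density. For (R3), there are $O(m^r)$ nonempty signed sums of at most $r$ costs, and each lies in $(-\tau,\tau)$ with probability $O(\tau)$. For (R4), condition on which projects belong to $J$, and apply Lueker's result with Markov's inequality.

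From now on we assume (R1)–(R4), with $m$ large. Since $P$ is infeasible, every maximal set leaves less than $\beta$ unspent.

**Part 2: There is a pocket near every feasible set.** Call $W\subseteq(P\setminus H)\cup K'$ a *base* if
$$h=b-c(W)\in[2\alpha+3\varepsilon,\ 2\alpha+4\varepsilon].$$
For every base, $(W,z)$ is a pocket. Condition (P1) holds since $c(z)<2\alpha$. Condition (P2) holds since
$$c_1+c_3\le2\alpha+2\varepsilon<h<\alpha+\lambda-2\varepsilon\le c_1+c(z).$$
Condition (P3) holds since $h-c_1\le\alpha+4\varepsilon$ and $[c(z)-\sigma,h]\subseteq[\lambda-6\varepsilon,2\alpha+4\varepsilon]$, while $\alpha+5\varepsilon<\lambda-6\varepsilon$. Also $h-c_1\ge\alpha+2\varepsilon$, so every project of $K$ is small.

We claim that
$$\text{every feasible }F\text{ has a base }W\text{ with }c(F\setminus W)\le\theta. \tag{4}$$
List the projects outside $H$, starting with those of $F$. Let $W_0$ be the longest prefix of cost at most $b-c(K')/2$. As $c(P\setminus H)>b$, the remainder $b-c(W_0)$ is within $\beta$ of $c(K')/2$. By (R4), some subset of $K'$ completes $W_0$ to a base $W$.

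If $W_0\supseteq F\setminus H$, then $F\setminus W\subseteq H$. Otherwise $W_0\subseteq F$, and $c(F\setminus W)\le b-c(W_0)\le\theta$. This proves (4). In particular a pocket exists, and Theorem 3 gives (a).

**Part 3: The other voters cannot obtain any project of $K$.** Let $f$ be as in (b). Pareto efficiency implies unanimity, so $f$ is admissible. Fix a base $W$, and let $i(W)$ be the voter that Lemma 3 gives for $\mathcal F(W,z)$.

Let $g$ be the algorithm in which $i(W)$ is voter 1 and the other voters jointly act as voter 2. It is exhaustive, strategy-proof and Pareto efficient. Put $S=W\cup\{p_1,p_2\}$ and $O=O_2(S)$. The set $S$ is disjoint from $K$.

We claim that no member of $O$ meets $K$. Otherwise, for some $e\in K$, the outcome $V=g(S,\{e\})$ contains $e$. Here the second vote is just $\{e\}$, without $W$. The set $W\cup\{p_1,e\}$ is feasible, so Pareto efficiency gives $c(S\setminus V)\le c_2$.

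Every project of $W$ costs more than $c_2$, so $W\subseteq V$. Thus $V\in\mathcal F(W,z)$, and $g(S,V)=S$ by the choice of $i(W)$. But $V\in O$ gives $g(S,V)=V\ne S$, a contradiction.

**Part 4: The other voters can obtain very little.** We claim that $c(U\setminus S)<c(K)$ for every $U\in O$. The reason is that a larger amount could be exchanged for projects of $K$ that fill the budget more tightly.

Suppose $U\in O$ has $c(U\setminus S)\ge c(K)$. We first find a similar member of $O$ that leaves at least $\tau$ unspent. Choose $Q\subseteq U\setminus S$ with $\beta\le c(Q)<2\beta$, and let $V=g(S,U\setminus Q)$. Voter 2 can obtain $U$, so $V\supseteq U\setminus Q$.

Since $S$ is maximal and $U\ne S$, there is a project $x\in S\setminus U$. At this profile the feasible set $(U\setminus Q)\cup\{x\}$ Pareto dominates $U$, so $V\neq U$. We have $c(U\setminus V)<2\beta$ and $c(V\setminus U)<3\beta$, so $U$ and $V$ differ in at most $r$ projects. By (R3), the cheaper of them, say $U'$, satisfies
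$$U'\in O,\qquad c(U')\le b-\tau,\qquad c(U'\setminus S)>c(K)-2\beta .$$

Choose $Z\subseteq U'\setminus S$ with $c(K)/2\le c(Z)<c(K)/2+\beta$. By (R4), there is $Y\subseteq K$ with $c(Z)<c(Y)<c(Z)+\tau$.

Consider the profile $(S,\,U'\cup K)$. By Part 3, both its outcome and $U'$ avoid $K$. The outcome is worth at least $c(U')$ to voter 2, so it equals $U'$. But $(U'\setminus Z)\cup Y$ is feasible, equally good for voter 1, and strictly better for voter 2. This contradicts Pareto efficiency and proves the claim.

Consequently $c(S\setminus U)<c(K)+\beta\le\theta$ for all $U\in O$. By Lemma 1(a), the outcome of $f$ lies in $O$ whenever $i(W)$ votes $S$, even if the others cast different votes. Hence:

> $(**)$ By voting $W\cup\{p_1,p_2\}$, voter $i(W)$ ensures that the unfunded projects of $W$ cost at most $\theta$ in total.

**Part 5: It is always the same voter.** Suppose $i(W)\ne i(W')$ for two bases. If both voters vote as in $(**)$, feasibility of the outcome gives
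$$c(W\cup W')\le b+2\theta. \tag{5}$$
By (R1), there is then a feasible set $F$ disjoint from $W\cup W'$ with $c(F)\ge4\theta$. By (4), some base $W''$ has $c(F\cap W'')\ge3\theta$.

A base leaves less than $\theta$ unspent, so both $W\cup W''$ and $W'\cup W''$ cost more than $b+2\theta$. Since (5) holds for any two bases with different voters, $i(W)=i(W'')=i(W')$. This is a contradiction.

So one voter $i$ serves for all bases. At any profile, let $F\subseteq A_i$ be feasible with $c(F)=\mathrm{opt}(A_i)$. By (4) and $(**)$, some vote gives her utility at least $c(F)-2\theta$. By strategy-proofness, her true vote does too. As $2\theta\le\eta b$, she is an $\eta b$-dictator. ∎

### 4.3 Consequences for the Maxmin Objective

**Corollary 2.** *(a) On the problems of Theorem 1, every admissible algorithm has approximation ratio $0$ for MPB.*

*(b) There is a constant $\kappa>0$, depending only on the density and $\gamma$, such that a random problem has the following property with high probability. For every exhaustive, strategy-proof and Pareto efficient algorithm, there is a profile at which all voters but one get utility $0$, although some feasible set gives every voter at least $\kappa b$.*

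*Proof.* (a) Let the dictator vote $S_e$ and the others vote $\{e\}$. The others get $0$, whereas $S_a$ with $a\neq e$ gives everyone at least $s$.

(b) Use the proof of Theorem 4 with $\eta=1$. Let $i(W)$ vote $S$ and the others vote $K$. By Part 3, the others get $0$. Take a subset of $S$ with cost between $c(K)$ and $c(K)+\beta$. Its union with $K$ is feasible by (R1), and gives every voter at least $c(K)=\Theta(b)$. ∎

The bound of $2/3$ due to Sreedurga et al. [2022] holds for unit costs and assumes neither unanimity nor Pareto efficiency, so Corollary 2 does not subsume it.

## 5 Summary and Future Directions

We have studied deterministic, exhaustive, strategy-proof PB algorithms with unrestricted approval votes. A set of permitted costs always allows a unanimous and anonymous one exactly when it is a divisibility chain. Otherwise, unanimity forces a dictator on some problem. On large random problems, with high probability, unanimity excludes anonymity and Pareto efficiency forces a near-dictator.

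We do not know whether unanimity can replace Pareto efficiency in Theorem 4(b), or whether the loss $\eta b$ can be reduced to a constant number of projects. Our proofs use votes that exceed the budget, so elections that accept only knapsack votes remain open. Randomized algorithms, and Pareto efficient algorithms for divisibility chains, are two further directions.
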